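\documentclass[reprint,aps,prl,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{A Speed Limit for Computation by Markov Jump Processes,\\
and the Exact Cost of a Noisy Bit Flip}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimal work to run a computation quasi-statically depends only on its input and output distributions. So do the standard finite-time corrections, which therefore assign no cost to flipping an unbiased bit. I show how the map itself enters. The setting is a re-usable device obeying a master equation, with speed measured by the mean number of jumps $A$, with all inputs possible, and with no limit on the number of microstates. First I prove a lower bound on entropy production for every stochastic map. Next I show that computing a function with error probability $\epsilon$ costs $(2r^2+o(1))/A$ if $\epsilon\ll1/A\ll1$, but $(2d^2+o(1))/A$ if $1/A\ll\epsilon\ll1$. Here $r$ is the probability that the function changes its input, and $d$ is the total variation distance between the input and output distributions. For all self-inverse gates the lower bound is attained to leading order throughout the crossover, by a counterflow exchanger. For flipping an unbiased bit I obtain the exact trade-off at every $A>1$; the minimal dissipation vanishes if and only if $\epsilon\ge1/(1+A)$. I end by finding, to leading order in $1/A$, the least dissipative error rate of a bit flip shared by users who are unbiased on average.
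\end{abstract}

\maketitle

Landauer's argument that erasing a bit takes work $kT\ln2$~\cite{landauer} has been generalized to arbitrary noisy maps~\cite{maroney,wolpert}. In particular, Wolpert~\cite{wolpert} observed that the usual optimal protocols forget their input halfway through. He showed how a memory allows any map to be run reversibly, even one whose output depends on its input. The work is then the drop in entropy from input to output, plus a penalty if the device must serve many users. Later work counted the hidden states that such protocols need~\cite{owen,wko}.

These protocols are infinitely slow. The extra work required in finite time is now well understood for erasure, and for any task of the form ``turn this distribution into that one''~\cite{aurell,proesmans,sfs,lee,dechant,vusaito}. The same methods have been applied to logic gates, by specifying a gate through its output distribution~\cite{klinger}.

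However, a computation is a conditional distribution, and two marginals do not determine it. A NOT gate acting on an unbiased bit leaves the distribution unchanged, so those results say only that its dissipation is non-negative. The quasi-static work is zero as well. Hence the limit that a supply of free energy places on the rate of computation~\cite{wolpert} is empty for such a gate.

In this paper I ask how closely the work calculated in~\cite{wolpert} can be approached with a given number of jumps. I prove a speed limit that depends on the whole conditional distribution. I then construct devices that attain it to leading order for every self-inverse gate, a class that includes NOT, CNOT, Toffoli and Fredkin. For a noisy flip of an unbiased bit the optimum is found exactly. I end with the consequences for multiple users and for the rate of computation.

Several ingredients have precedents. Czartowski, de Oliveira Junior and Korzekwa~\cite{recall} approximate a swap by $N^2$ two-level thermalizations between two sets of $N$ levels, with error about $(\pi N)^{-1/2}$. The undriven case of my device is the balanced counterflow heat exchanger, whose effectiveness is a textbook formula~\cite{kays}. The planar geometry in the lower bound is the cone metric of unbalanced optimal transport~\cite{lms}. A different trade-off between error and dissipation, caused by time-symmetric control, appears in~\cite{riechers}. What is added here is a bound over all devices, together with driven exchangers that meet it.

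\medskip
\noindent\emph{Problem setup} --- A computation is a conditional distribution $M(v_1\mid v_0)$ on a finite set $V$. (It is called $\pi$ in~\cite{wolpert}; I need that letter for the number.) The input distribution $P_0$ has full support, the output distribution is $P_1$, and $d=\frac12\sum_v|P_0(v)-P_1(v)|$.

A \textbf{device} has a finite set $W$ of microstates, partitioned into bins labelled by $V$, and a distribution $q^v$ supported in each bin. Any memory is part of $W$, and microstates may be initially empty. On input $v$ the device starts in $q^v$. It then follows a master equation for $t\in[0,1]$, with bounded, piecewise continuous rates that do not depend on the input. Write $p_t(w)$ for the distribution of the microstate when $v_0\sim P_0$, and $J_t(w,w')$ for the probability flux from $w$ to $w'\neq w$. The \textbf{activity} (the mean number of jumps) and the entropy production are
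\begin{equation}
\begin{split}
\A&=\int_0^1\sum_{w\ne w'}J_t(w,w')\,dt,\\
\Sigma&=\int_0^1\sum_{w\ne w'}J_t(w,w')\ln\frac{J_t(w,w')}{J_t(w',w)}\,dt .
\end{split}\tag{1}
\end{equation}
Under local detailed balance with one bath, $kT\Sigma$ is the work in excess of the generalized Landauer cost.

As in~\cite{wolpert}, the device must be ready for re-use whatever its input was. So on input $v$ it should end in $\sum_{v'}M(v'\mid v)\,q^{v'}$. Its \textbf{defect} is the largest $\ell_1$ distance from this target over all $v$. Define $\Sigma^*(M,A)$ as the limit, as $\delta\downarrow0$, of the infimum of $\Sigma$ over devices with defect at most $\delta$ and $\A\le A+\delta$. Thus lower bounds on $\Sigma^*$ apply to devices of every size, while upper bounds are approached by sequences of finite devices.

The known speed limit in these variables is~\cite{sfs,lee,dechant}
\begin{equation}
\Sigma^*(M,A)\ \ge\ 2d\artanh(d/A),\qquad A>d, \tag{2}
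\end{equation}
and it is tight when only the marginals are prescribed. I write $h(u)=2u\artanh u$, with $h(u)=\infty$ for $|u|\ge1$. This function is even and convex, and $h(u)\ge2u^2$.

\medskip
\noindent\emph{Overview of the system} --- All of my devices are finite sequences of \textbf{contacts}. A contact couples two microstates for unit time, with rates chosen to hold the forward and backward fluxes at constant values $J,J'$. Its \textbf{bias} is $u=(J-J')/(J+J')$. It uses activity $J+J'$ and produces entropy $(J+J')h(u)$. Since only one pair is coupled, the rates obey detailed balance for an instantaneous Hamiltonian. Rescaling time fits the whole sequence into $[0,1]$ without changing $\A$ or $\Sigma$.

The main device is an \textbf{exchanger}, which approximately swaps two bins of probabilities $a$ and $b$. The bins have equally likely microstates $x_1,\dots,x_k$ and $y_1,\dots,y_k$. In round $j=1,\dots,k-N$, the microstate $x_j$ is put in contact with $y_{j+1},\dots,y_{j+N}$, in that order. Call these contacts stages $1,\dots,N$. The $x$'s pass through the stages in increasing order and the $y$'s in decreasing order, like two fluids in counterflow.

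The biases are set by a \textbf{profile}, a Lipschitz function $\rho:[0,S]\to(0,\infty)$ with $\rho(0)=a$, $\rho(S)=b$ and $\int h(\rho'/2)<\infty$. In steady operation an $x$ holds probability $\rho(lS/N)/k$ after stage $l$. As $k\to\infty$ and then $N\to\infty$, the defect vanishes and
\begin{equation}
\begin{gathered}
\A=2S,\qquad \Sigma\le2\int_0^S h(\rho'/2)\,ds,\\
\frac1z=\int_0^S\frac{ds}{\rho^2}+\frac1{2a}+\frac1{2b}.
\end{gathered}\tag{3}
\end{equation}
Here $z$ is the probability of both starting and ending in the first bin, and equally in the second. (All proofs are in the Supplementary Material.) A constant profile dissipates nothing. A profile that dips in the middle dissipates, but makes fewer errors.

\medskip
\noindent\emph{A speed limit for arbitrary maps} --- Let $\phi$ be any function from $V$ to a Euclidean space. Its best estimate from the output is $\hat\phi(v)=\E[\phi(v_0)\mid v_1=v]$; put $\hat\phi(v)=\phi(v)$ if $P_1(v)=0$. Define
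\begin{align*}
E_\phi&=\E\|\phi(v_0)-\hat\phi(v_1)\|^2,\\
\Delta_v&=\min\{\pi,\|\phi(v)-\hat\phi(v)\|\},\\
L_\phi&=\tfrac12\textstyle\sum_v\big|P_0(v)-P_1(v)e^{i\Delta_v}\big| .
\end{align*}
Then for every $M$, every $\phi$ and every $A>0$,
\begin{equation}
\Sigma^*(M,A)\ \ge\ \frac{2L_\phi^2}{A+L_\phi}-\frac{E_\phi}{2}. \tag{4}
\end{equation}

Intuitively, each microstate is a vessel. Its probability is the amount it holds, and the posterior over inputs is the composition. Draw it as a point in the plane, with the amount as radius and the change in composition as angle. Radial motion requires a net current, which produces entropy. Angular motion requires mixing, which destroys information about the input, and $E_\phi$ is all the loss that $M$ allows. The vessels must travel a total distance of at least $2L_\phi$. Equation~(2) sees only the net radial displacement.

\medskip
\noindent\emph{Noise-free and noisy maps} --- Let $F:V\to V$ be a function, and put $r=\Pr[F(v_0)\ne v_0]$. For $A>r$,
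\begin{equation}
\Sigma^*(F,A)=2r\artanh(r/A). \tag{5}
\end{equation}
For example, $(x,y)\mapsto(\mathrm{NAND}(x,y),0)$ on uniform inputs has $r=3/4$ and $d=1/2$. At large $A$ it costs $9/4$ times the value in Eq.~(2).

In contrast, suppose that $M(v'\mid v)\ge\nu P_1(v')$ for all $v,v'$ and some $\nu\in(0,1)$. This holds for every map without zero entries. Put $C=4/\nu+4|V|^2$. For $A>C+d$,
\begin{equation}
\Sigma^*(M,A)\ \le\ 2d\artanh\frac{d}{A-C}. \tag{6}
\end{equation}
So any fixed amount of such noise makes Eq.~(2) tight up to $O(A^{-2})$.

To connect the two regimes, let $\Sigma_F^*(A,\epsilon)$ be the infimum of $\Sigma^*(M,A)$ over all $M$ with $\Pr[v_1\ne F(v_0)]\le\epsilon$. Let $P_F$ be the distribution of $F(v_0)$, and let $\iota_v$ be $1$ if $F(v)\ne v$ and $0$ otherwise. Define
\begin{equation}
\begin{split}
L(\theta)&=\tfrac12\textstyle\sum_v\big|P_0(v)-P_F(v)e^{2i\theta\iota_v}\big|,\\
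\Phi_F(\eta)&=\max_{0\le\theta\le\pi/2}\big[L(\theta)^2-\eta\theta^2\big].
\end{split}\tag{7}
\end{equation}
Here $L(0)$ is the value of $d$ for $F$. Also $L(\pi/2)=r$, because $P_F\ge P_0$ at fixed points of $F$. For every $F$, Eq.~(4) gives
\begin{equation}
\Sigma_F^*(A,\epsilon)\ \ge\ \frac2A\,\Phi_F(A\epsilon)-\frac{2+12A\epsilon}{A^2}. \tag{8}
\end{equation}

Let $A\to\infty$. If $A\epsilon\to0$, Eqs.~(5) and~(8) give $A\Sigma_F^*\to2r^2$. If $A\epsilon\to\infty$ while $\epsilon\to0$, then $A\Sigma_F^*\to2d^2$. This follows from Eq.~(8), and from Eq.~(6) applied to the map that replaces $F(v_0)$ by a fresh sample of $P_F$ with probability $\nu=\epsilon$. So for every function with $d<r$, the crossover occurs at an error probability of order $1/A$.

If $F$ is its own inverse, exchangers meet the lower bound across the whole crossover. For $A>1$ and $\epsilon>0$,
\begin{equation}
\Sigma_F^*(A,\epsilon)\ \le\ 2\artanh(1/A)\,\Phi_F(A\epsilon). \tag{9}
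\end{equation}
For these gates, therefore, $\Sigma^*_F(A,\eta/A)=2\Phi_F(\eta)/A+O(A^{-2})$ at each fixed $\eta>0$.

\medskip
\noindent\emph{Flipping a bit} --- Take $V=\{0,1\}$ with $P_0$ uniform, and let $M_\epsilon$ flip either input with probability $1-\epsilon$. Write $\kappa=\epsilon/(1-\epsilon)$ for the odds of an error. For $0<\epsilon<1$ and every $A>1$, exchangers are exactly optimal:
\begin{equation}
\Sigma^*(M_\epsilon,A)=\inf_\rho\int_0^Ah(\rho'/2)\,ds . \tag{10}
\end{equation}
The infimum is over positive Lipschitz $\rho$ with $\rho(0)=\rho(A)=1$ and $\int_0^A\rho^{-2}ds\ge1/\kappa$.

Put $\Phi(\eta)=\max_{0\le\theta\le\pi/2}(\sin^2\theta-\eta\theta^2)$. Then Eq.~(10) can be evaluated to within a factor $1+O(A^{-2})$, uniformly in $\epsilon$:
\begin{equation}
\frac2A\,\Phi(A\kappa)\le\Sigma^*(M_\epsilon,A)\le2\artanh(1/A)\,\Phi(A\kappa). \tag{11}
\end{equation}
Since $\Phi(\eta)=0$ exactly when $\eta\ge1$, the minimal dissipation vanishes if and only if $\epsilon\ge1/(1+A)$.

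It is natural to ask whether this could be obtained by applying Eq.~(2) separately for each value of $F(v_0)$. That argument does recover the lower bound in Eq.~(5). With noise, however, conditioning raises the mean entropy production by the information lost about $F(v_0)$, and this must be subtracted. For the flip the subtracted term is about $\epsilon\ln(1/\epsilon)$. At $\epsilon=\eta/A$ the resulting bound is negative for all large $A$, whatever the value of $\eta>0$.

\medskip
\noindent\emph{Multiple users} --- Now let the flip serve a population of users with input distributions $(1\pm x)/2$, where $\langle x\rangle=0$. The mean activity is that of the unbiased user. The mean entropy production is that of the unbiased user, plus the drop in entropic variance identified in~\cite{wolpert}. Call this drop $D(\epsilon)$.

The two terms compete. Errors reduce the cost of speed, but they destroy information about the user, so $D$ grows with $\epsilon$. Measure the diversity of the users by $\chi=\langle2x\artanh x\rangle\in[0,\infty]$, and put $\theta_\chi=\min\{\sqrt{\chi/2},\pi/2\}$. Then
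\begin{equation}
\lim_{A\to\infty}A\inf_{0\le\epsilon\le1/2}\big[\Sigma^*(M_\epsilon,A)+D(\epsilon)\big]=2\sin^2\theta_\chi . \tag{12}
\end{equation}
For $\chi>0$, any choice of $\epsilon$ attaining this limit has $A\epsilon\to\sin(2\theta_\chi)/2\theta_\chi$.

So there is a transition at $\chi=\pi^2/2$. Below it, the least dissipative gate makes errors even though nothing forces it to. Above it, errors save nothing at leading order. As an example, uniformly distributed $x$ gives $\chi=1$. The best gate then has error probability about $0.70/A$ and dissipates about $0.84/A$, compared with $2/A$ for a perfect gate.

\medskip
\noindent\emph{Implications for the rate of computation} --- Suppose a machine or organism runs $M_\epsilon$ on $R$ unbiased bits per unit time. Let it make $\dot A>R$ jumps and dissipate free energy $kT\dot\Sigma$ per unit time. Taking $\theta=\pi/2$ in Eq.~(11) gives $R^2\le\dot A\dot\Sigma/2+(\pi^2/4)\kappa\dot AR$, and so
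\begin{equation}
R\ \le\ \sqrt{\dot A\dot\Sigma/2}+\tfrac{\pi^2}{4}\,\kappa\dot A . \tag{13}
\end{equation}
This limits the rate of an operation whose Landauer cost is zero. The first term is bought with free energy and the second with errors.

Some questions remain. I have not determined the crossover for general functions, nor the large-$A$ cost of noisy maps that violate the hypothesis of Eq.~(6). My devices also use unboundedly many microstates and control steps, and as usual the controller is not charged. If escape rates are capped at $\Gamma$ for a duration $\tau$, the lower bounds still hold with $A=\Gamma\tau$. I do not claim that they are then tight; the choice of constraint matters even for erasure~\cite{reset}.

\clearpage
\onecolumngrid

\section{Derivation of Eq. 3 of main text}

Put $\rho_l=\rho(lS/N)$ and $u_l=N(\rho_l-\rho_{l-1})/2S$. By Jensen's inequality,
\begin{equation}
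\frac SN\sum_{l=1}^Nh(u_l)\le\int_0^Sh(\rho'/2)\,ds, \tag{S1}
\end{equation}
so in particular $|u_l|<1$. Measure probabilities in units of $1/k$. Stage $l$ is the contact designed for an $x$ holding $\rho_{l-1}$ and a $y$ holding $\rho_l$, with flux $(1-u_l)S/N$ from $x$ to $y$ and flux $(1+u_l)S/N$ back. It interchanges those two amounts. Its rates are positive, bounded and independent of $k$. The same rates are used whatever the two microstates actually hold.

Let $\alpha_l<1$ be the probability that stage $l$ takes $x$ to $y$, and $\beta_l<1$ the probability that it takes $y$ to $x$. By design, $\rho_l=(1-\alpha_l)\rho_{l-1}+\beta_l\rho_l$. Since $\rho$ is bounded below, the rates are $O(1/N)$. Hence
\begin{equation}
(1-\alpha_l)\rho_{l-1}=(1-\beta_l)\rho_l,\qquad \beta_l=\frac{(1+u_l)S}{N\rho_l}+O(N^{-2}). \tag{S2}
\end{equation}

Fix one of the two inputs. Let $Y_j$ list its joint probabilities with $y_{j+1},\dots,y_{j+N}$ at the start of round $j$. Each round brings in one untouched $x$ and one untouched $y$. So $Y_{j+1}=TY_j+Y_*$, where the substochastic matrix $T$ and the vector $Y_*$ do not depend on $j$ or $k$. Probability that stays in its $y$ through all remaining stages leaves the list within $N$ rounds. Therefore $\|T^N\|_1\le1-\prod_l(1-\beta_l)<1$, and $Y_j$ converges geometrically to a unique fixed point.

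Summed over both inputs, that fixed point is the designed one, in which a $y$ enters stage $l$ holding $\rho_l$. For the input that starts in the $y$'s, look for a fixed point of the following form. An $x$ leaves stage $l$ holding $\xi_l$, with $\xi_0=0$. A $y$ enters stage $l$ holding $\xi_l+z_N$, and so by conservation leaves holding $\xi_{l-1}+z_N$. This is a fixed point provided that
\[
\xi_l=(1-\alpha_l)\xi_{l-1}+\beta_l(\xi_l+z_N),\qquad \xi_N+z_N=b .
\]
By Eq.~(S2) the first condition reads $\xi_l/\rho_l-\xi_{l-1}/\rho_{l-1}=z_N\beta_l/[(1-\beta_l)\rho_l]$. Summing over $l$, the second condition becomes
\[
\frac1{z_N}=\frac1b+\sum_l\frac{\beta_l}{(1-\beta_l)\rho_l}
\ \xrightarrow{N\to\infty}\ \frac1b+\int_0^S\frac{1+\rho'/2}{\rho^2}\,ds
=\int_0^S\frac{ds}{\rho^2}+\frac1{2a}+\frac1{2b}.
\]

At fixed $N$, the transient and the unfinished microstates contribute $O(1/k)$ to the final joint distribution in $\ell_1$. Apart from this, every $x$ ends with amounts $(z_N,b-z_N)$ of the two inputs, and every $y$ with $(a-z_N,z_N)$. So each input ends uniformly distributed within each bin, as re-use requires.

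The activity and entropy production of a round are $1/k$ times continuous functions of the amounts entering it. As $k\to\infty$, their totals therefore tend to the designed values, $2S$ and $(2S/N)\sum_lh(u_l)$. Together with Eq.~(S1) this proves Eq.~(3).

\section{Derivation of Eq. 4 of main text}

Fix a device with defect at most $\delta$, with $\A\le A+\delta$, and with $\Sigma<\infty$. Constants in $O(\delta)$ do not depend on the device. For a microstate $w$, write $p=p_t(w)$, let $J_+$ and $J_-$ be the total fluxes into and out of $w$, and put $n=(J_++J_-)/2$. Then $\dot p=J_+-J_-$. Define
\[
\A_w=\int n\,dt,\qquad
\Sigma_w=\frac12\int(J_+-J_-)\ln\frac{J_+}{J_-}\,dt=\int n\,h\Big(\frac{\dot p}{2n}\Big)dt ,
\]
where expressions of the form $0/0$ count as zero. Symmetrizing the sum in Eq.~(1) and applying the log-sum inequality at each $w$ gives
\begin{equation}
\sum_w\A_w=\A,\qquad\sum_w\Sigma_w\le\Sigma,\qquad 2\Sigma_w\ge\int\frac{\dot p^2}{n}\,dt. \tag{S3}
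\end{equation}

Next put $f_t(w)=\E[\phi(v_0)\mid w_t=w]$. This is undefined while $w$ is empty, but for almost all such times no flux enters or leaves $w$. Both $p$ and $pf$ obey the master equation. Hence
\[
p(w)\dot f(w)=\sum_{w'}J(w',w)\,[f(w')-f(w)],\qquad
\frac{d}{dt}\sum_wp\,\|f\|^2=-\sum_{w,w'}J(w',w)\,\|f(w')-f(w)\|^2 .
\]
Define $E_w=\int\sum_{w'}J(w',w)\|f(w')-f(w)\|^2dt$. Apply Cauchy--Schwarz to the first identity, and integrate the second using $f_0(w_0)=\phi(v_0)$. This gives
\begin{equation}
E_w\ge\int\frac{p^2\|\dot f\|^2}{J_+}\,dt,\qquad
\sum_wE_w=\E\|\phi(v_0)-f_1(w_1)\|^2\le E_\phi+O(\delta). \tag{S4}
\end{equation}
The last step holds because $f_1(w_1)$ estimates $\phi(v_0)$ at least as well as $\hat\phi(v_1)$ does.

Call $w$ \textbf{occupied} if $p_0(w)>0$. Since the rates are bounded, an occupied microstate never becomes empty. For $w$ in bin $v$ put $\bar p(w)=P_1(v)q^v(w)$, which vanishes unless $w$ is occupied. The joint distribution of $(v_0,w_1)$ is within $\delta$ of its target. Since $\bar p\,(f_1-\hat\phi)=(p_1f_1-\bar p\hat\phi)+(\bar p-p_1)f_1$, it follows that
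\begin{equation}
\sum_w|p_1(w)-\bar p(w)|\le\delta,\qquad
\sum_w\bar p(w)\,\|f_1(w)-\hat\phi(v)\|\le2\delta\max\|\phi\| . \tag{S5}
\end{equation}

For occupied $w$, consider the planar curve $p_te^{i\psi_t}$, where $\psi_t=\min\{\pi,\|f_t-f_0\|\}$. We have $|\dot\psi|\le\|\dot f\|$, and a curve is at least as long as its chord. Summing over occupied $w$ and using Eq.~(S5),
\begin{equation}
\Lambda:=\sum_w\int\sqrt{\dot p^2+p^2\|\dot f\|^2}\,dt\ \ge\ \sum_w\big|p_0-p_1e^{i\psi_1}\big|\ \ge\ 2L_\phi-O(\delta). \tag{S6}
\end{equation}

Finally let $m=\max\{J_+,J_-\}=n+|\dot p|/2$. Summed over occupied $w$, $\int m\,dt$ is at most $\A+\Lambda/2$. By Eqs.~(S3) and~(S4), $2\Sigma_w+E_w\ge\int(\dot p^2+p^2\|\dot f\|^2)/m\;dt$. So Cauchy--Schwarz gives
\[
\Lambda^2\le\big(2\Sigma+E_\phi+O(\delta)\big)\,(A+\delta+\Lambda/2).
\]
The ratio $\Lambda^2/(A+\delta+\Lambda/2)$ increases with $\Lambda$. Inserting Eq.~(S6) and letting $\delta\to0$ proves Eq.~(4).

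\section{Derivation of Eqs. 5 and 8 of main text}

Let $\mathbf 1_v$ be the unit vectors of $\mathbb R^V$. Take $\phi(v)=\sqrt2\,\theta\,\mathbf 1_{F(v)}$ with $0\le\theta\le\pi/2$, so that $\|\phi(v)-\sqrt2\,\theta\,\mathbf 1_v\|=2\theta\iota_v$. Suppose $M$ errs with probability at most $\epsilon$. The estimate $\sqrt2\,\theta\,\mathbf 1_{v_1}$ of $\phi(v_0)$ is exact unless there is an error, and then it is off by $2\theta$. Therefore
\[
E_\phi\le4\theta^2\epsilon,\qquad
\sum_vP_1(v)\,\|\hat\phi(v)-\sqrt2\,\theta\,\mathbf 1_v\|\le2\theta\epsilon,\qquad
\sum_v|P_1(v)-P_F(v)|\le2\epsilon .
\]
By the triangle inequality, $L_\phi\ge L(\theta)-(1+\theta)\epsilon\ge L(\theta)-3\epsilon$. Both $L_\phi$ and $L(\theta)$ lie in $[0,1]$, so $L_\phi^2\ge L(\theta)^2-6\epsilon$. Now Eq.~(4) gives
\[
\Sigma^*(M,A)\ge\frac{2L(\theta)^2-12\epsilon}{A+1}-2\theta^2\epsilon
\ge\frac2A\big[L(\theta)^2-A\epsilon\theta^2\big]-\frac2{A^2}-\frac{12\epsilon}A .
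\]
Maximizing over $\theta$ proves Eq.~(8).

Equation~(5) is trivial if $r=0$, so let $r>0$. Take $M=F$ and $\theta=\pi/2$, so that $E_\phi=0$ and $L_\phi=r$. Since $\sum_w\int J_+dt=\A$, Eq.~(S4) and Cauchy--Schwarz give $\sum_w\int p\|\dot f\|\,dt=O(\sqrt\delta)$. So by Eq.~(S6), $\mathcal L:=\frac12\sum_w\int|\dot p|\,dt\ge r-O(\sqrt\delta)$. By Eq.~(S3) and Jensen's inequality,
\[
\Sigma\ge\A\,h(\mathcal L/\A)=2\mathcal L\artanh(\mathcal L/\A).
\]
Letting $\delta\to0$ gives the lower bound in Eq.~(5).

For the upper bound, give bin $v$ equally likely microstates $(v,1),\dots,(v,k)$, and fix a small $\gamma>0$. Run rounds $j=2,\dots,k$. In round $j$, for each $v$ with $F(v)\ne v$, a contact of bias $r/A$ moves net probability $(1-\gamma)P_0(v)/k$ from the source $(v,j)$ to $(F(v),j-1)$. Each source is untouched before its contact. No microstate is ever empty, so the rates are bounded. The total moved is at most $r$, so $\A\le A$ and $\Sigma\le2r\artanh(r/A)$.

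With probability at least $1-\gamma$, the system is never in the source at the end of a contact. On that event it ends where it began if $F(v_0)=v_0$. Otherwise it goes from $(v_0,j)$ to $(F(v_0),j-1)$, provided that $j\ge2$. So the defect is $O(\gamma+1/k)$, which completes the proof.

\section{Derivation of Eq. 6 of main text}

We may assume that $P_1$ has full support. Indeed, replacing the output by a fresh sample of $P_0$ with probability $\gamma$ preserves the hypothesis, does not increase $d$, and adds at most $2\gamma$ to the defect.

It is convenient to describe the device on $V\times[0,1]$, with each $q^v$ uniform. All sets used will be finite unions of sets $\{v\}\times$interval, and only finitely many are used. The microstates are the atoms of the algebra that they generate. In a contact between disjoint sets $X$ and $Y$, the system leaves $X$ at rate $J/p_t(X)$ and lands in $Y$ in proportion to $p_t$, and conversely with $J'$. The proportions within each set stay fixed, and every coupled pair of microstates has flux ratio $J/J'$. So the costs are the same as for a contact between two microstates.

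Call the posterior over $v_0$ the \textbf{composition}, and call a set \textbf{homogeneous} if the composition is constant on it. A contact between two homogeneous sets keeps each homogeneous. I use two operations. Both leave $p_t$ exactly unchanged and have $\Sigma=0$.

\emph{Exchanging.} Take two disjoint homogeneous sets, each of probability $b$, with compositions $g$ and $g'$. Cut each into $k$ equally likely parts. Run the exchanger with constant profile and $S=b\lambda/(1-\lambda)$, where $0<\lambda<1$. By Eq.~(3), the system changes sets with probability $\lambda$. The compositions become $(1-\lambda)g+\lambda g'$ and $\lambda g+(1-\lambda)g'$, and the activity is $2b\lambda/(1-\lambda)$.

\emph{Mixing.} Take two disjoint homogeneous sets of probabilities $a\ge b$. Exchange the second with a part of the first that has probability $b$, using $\lambda=b/(a+b)\le1/2$. This takes activity at most $2b$, and gives that part the mean composition of the union. Set it aside. What remains is two homogeneous sets of probabilities $a-b$ and $b$, with the same mean composition as before. Repeating this is Euclid's algorithm, so either it terminates or the remainder tends to zero. Thus the union can be made homogeneous, to any accuracy, with activity at most $2(a+b)$. It follows that $j$ homogeneous sets can be mixed with activity at most $2(j-1)$ times their total probability.

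Both operations are realized only up to an arbitrarily small $\ell_1$ error in the joint distribution of input and microstate. Later operations are Markov kernels, so they do not enlarge such errors, and we may ignore them.

Put $\lambda=\sqrt{1-\nu}$ and $M'(v'\mid v)=[M(v'\mid v)-\nu P_1(v')]/(1-\nu)$. This $M'$ is a conditional distribution, and it sends $P_0$ to $P_1$. Cut $[0,1]$ into intervals labelled by $(m_0,m_1)\in V^2$, of lengths $P_0(m_0)M'(m_1\mid m_0)$. These labels play the role of the memory in~\cite{wolpert}, with exchanges in place of copying and resetting. There are four steps.

\begin{enumerate}
\item[I.] For each pair $c\ne c'$ in $V$, exchange $\{v=c,m_0=c'\}$ with $\{v=c',m_0=c\}$, using $\lambda$. Both sets have probability $P_0(c)P_0(c')$. Afterwards $m_0$ is distributed as the input with probability $\lambda$, and as a fresh sample of $P_0$ otherwise. By homogeneity, $m_1$ still has distribution $M'(\cdot\mid m_0)$ given $m_0$ and the input.
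\item[II.] Mix each set $\{m_1=c\}$. It is a union of at most $|V|^2$ homogeneous sets.
\item[III.] Within each set $\{m_1=c\}$, use contacts of bias $d/(A-C)$ to move probability from bins with $P_0>P_1$ to bins with $P_0<P_1$, until $v$ has distribution $P_1$. (Omit this step if $d=0$.) The total moved is $d$. Each set $\{m_1=c\}$ stays homogeneous, so $v$ is now independent of $(v_0,m_1)$.
\item[IV.] For each pair $c\ne c'$, exchange $\{v=c,m_1=c'\}$ with $\{v=c',m_1=c\}$, using $\lambda$. Both sets have probability $P_1(c)P_1(c')$. Then mix each bin, which is a union of $|V|$ homogeneous sets.
\end{enumerate}

The output is the earlier value of $m_1$ with probability $\lambda$, and a fresh sample of $P_1$ otherwise. So the map implemented is $\lambda^2M'+(1-\lambda^2)P_1=M$. Each bin ends homogeneous and uniformly filled, as re-use requires.

The exchanges in steps I and IV use activity at most $2\lambda/(1-\lambda)\le4/\nu$, and all the mixing uses at most $4|V|^2$. Step III uses activity $A-C$. It is the only step that produces entropy, and it produces $2d\artanh[d/(A-C)]$, as claimed.

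\section{Derivation of Eq. 9 of main text}

Assume that $F$ is not the identity. It swaps disjoint pairs of bins. For a pair with probabilities $a$ and $b$, put $c(\theta)=|a-be^{2i\theta}|$. Then $L=\sum_{\rm pairs}c$, and $cc'=2ab\sin2\theta$.

Fix $\theta\in(0,\pi/2)$, and give each pair an exchanger with $S=Ac/2L$. The total activity is then $A$. Let $\rho(s)e^{i\psi(s)}$ move along the straight line from $a$ to $be^{2i\theta}$ at the constant speed $c/S=2L/A$, and use $\rho$ as the profile. For such a motion $\rho^2\psi'$ is constant, equal to $ab\sin(2\theta)/S$. Writing $B=\int_0^S\rho^{-2}ds$, this constant also equals $2\theta/B$. Hence
\begin{equation}
\frac1B=\frac{ab\sin2\theta}{2\theta S}=\frac{Lc'}{2\theta A},\qquad
\int_0^S\rho'^2ds=\frac{c^2}S-\frac{4\theta^2}B . \tag{S7}
\end{equation}
By Eq.~(3), the error probability is $\sum_{\rm pairs}2z\le\sum_{\rm pairs}2/B=LL'/(\theta A)$. Moreover $|\rho'/2|\le L/A\le1/A$, and $\artanh(u)/u$ increases with $|u|$. So $2h(\rho'/2)\le A\artanh(1/A)\,\rho'^2$. Summing over pairs,
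\begin{equation}
\Sigma\le2\artanh(1/A)\,\big[L^2-\theta LL'\big]. \tag{S8}
\end{equation}

Now put $\eta=A\epsilon>0$, and consider a maximizer of $L^2-\eta\theta^2$. It is not $\pi/2$, since $L'(\pi/2)=0$. If it is interior, then $LL'=\eta\theta$ there. For that $\theta$ the error probability is at most $\epsilon$, and the bracket in Eq.~(S8) equals $\Phi_F(\eta)$.

If the maximizer is $0$, the mean value theorem gives arbitrarily small $\theta>0$ with $LL'\le\eta\theta$. For these the error probability is again at most $\epsilon$. The bracket is at most $L(\theta)^2$, which tends to $L(0)^2=\Phi_F(\eta)$. This proves Eq.~(9).

\section{Derivation of Eqs. 10 and 11 of main text}

For all $A,\kappa>0$, let $\sigma(A,\kappa)\in[0,\infty]$ be the infimum in Eq.~(10). It is non-increasing in $\kappa$. It is also non-increasing in $A$, since a path can be extended by $\rho\equiv1$. I first show that $\sigma$ obeys the bounds in Eq.~(11), then that it is convex, and finally that it equals $\Sigma^*$.

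Given an admissible $\rho$, put $B=\int_0^A\rho^{-2}ds\ge1/\kappa$ and $\psi(s)=(2\theta/B)\int_0^s\rho^{-2}$. The curve $\rho e^{i\psi}$ joins $1$ to $e^{2i\theta}$. By Cauchy--Schwarz, $\int\rho'^2ds+4\theta^2/B\ge4\sin^2\theta/A$. Since $h(\rho'/2)\ge\rho'^2/2$, we get $\sigma\ge2\Phi(A\kappa)/A$.

Conversely, if $A\kappa\ge1$ then $\rho\equiv1$ is admissible and $\sigma=0$. If $A\kappa<1$, the maximizer in $\Phi(A\kappa)$ is the unique $\theta\in(0,\pi/2)$ with $\sin(2\theta)/2\theta=A\kappa$. Traverse the straight line from $1$ to $e^{2i\theta}$ at constant speed over $[0,A]$. As in Eq.~(S7), $B=1/\kappa$ and $\frac12\int\rho'^2ds=2\Phi(A\kappa)/A$. Also $|\rho'/2|\le1/A$. So $\sigma\le2\artanh(1/A)\,\Phi(A\kappa)$ for $A>1$.

For convexity, I claim that
\begin{equation}
\sigma(A,\kappa)=\inf\Big\{\int_0^1n\,h\Big(\frac{\dot p}{2n}\Big)dt\ :\ p(0)=p(1)=1,\ \int_0^1n\,dt\le A,\ \int_0^1\frac{p^2}n\,dt\le\kappa\Big\}, \tag{S9}
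\end{equation}
where $p$ and $n$ are positive Lipschitz functions. Given such a pair, Cauchy--Schwarz gives $\int n/p^2\,dt\ge1/\kappa$. Changing variable by $ds=n\,dt$, and extending by $1$, yields an admissible $\rho$ of the same cost. Given an admissible $\rho$, the parameter $t=B^{-1}\int_0^s\rho^{-2}$ yields a pair with $n=Bp^2$, so that $\int p^2/n\,dt=1/B\le\kappa$. This proves Eq.~(S9). All three integrands there are jointly convex in $(p,\dot p,n)$, so $\sigma$ is convex. Being finite on the open set $\{A>1,\kappa>0\}$, it is continuous there.

Next I show that $\Sigma^*\le\sigma$. If $A\kappa\ge1$, the exchanger with constant profile $1/2$ and $2S=1/\kappa$ implements $M_\epsilon$ with $\Sigma=0$. Otherwise take any admissible $\rho$ of finite cost. Replace it by $1+\lambda(\rho-1)$, with $\lambda\in(0,1]$ chosen so that $\int\rho^{-2}ds=1/\kappa$. This does not increase the cost. Use the profile $\frac12\rho(2s)$ on $[0,A/2]$. By Eq.~(3) the activity is $A$, the entropy production is at most $\int_0^Ah(\rho'/2)\,ds$, and the error probability is $2z=1/(1+1/\kappa)=\epsilon$.

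It remains to show that no device does better. Apply the derivation of Eq.~(4) with $\phi(v)=v$. Then $|\phi(v)-\hat\phi(v)|=1-\epsilon$, $E_\phi=\epsilon(1-\epsilon)$ and $\bar p=p_0$. Let $\gamma=\sqrt\delta$ be small. Call an occupied microstate \textbf{good} if $|p_1/p_0-1|\le\gamma$ and $|f_1-f_0|\ge1-\epsilon-\gamma$. By Eq.~(S5) and Markov's inequality, the good microstates have total initial probability $G\ge1-3\gamma$. For a good $w$, Eq.~(S4) and Cauchy--Schwarz give
\[
(1-\epsilon-\gamma)^2\le E_w\int\frac{J_+}{p^2}\,dt .
\]

Extend the functions $p$ and $n$ past $t=1$, with $|\dot p|=n$, until $p$ returns to $p_0$. Set $J_+=n+\dot p/2\ge0$ on the extension. Since $h(1/2)<1$, this adds at most $\gamma p_0$ to each of $\A_w$ and $\Sigma_w$. It does not decrease $\int J_+/p^2\,dt$. On the resulting closed path $\int\dot p/p^2\,dt=0$, so $\int n/p^2\,dt=\int J_+/p^2\,dt$.

Now regard $\rho=p/p_0$ as a function of $s=\int n\,dt/p_0$. It is well defined and Lipschitz, because $|\dot p|\le2n$. It satisfies $\int\rho^{-2}ds\ge p_0(1-\epsilon-\gamma)^2/E_w$. By the definition of $\sigma$,
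\[
\frac{\Sigma_w}{p_0}+\gamma\ \ge\ \sigma\Big(\frac{\A_w}{p_0}+\gamma,\ \frac{E_w}{p_0(1-\epsilon-\gamma)^2}\Big).
\]
Average over good $w$ with weights $p_0(w)/G$. Convexity and monotonicity of $\sigma$, with Eqs.~(S3) and~(S4), give
\[
\frac\Sigma G+\gamma\ \ge\ \sigma\Big(\frac{A+\delta}G+\gamma,\ \frac{\epsilon(1-\epsilon)+O(\delta)}{G(1-\epsilon-\gamma)^2}\Big).
\]
As $\delta\to0$ the right side tends to $\sigma(A,\kappa)$, by continuity. This proves Eq.~(10), and with it Eq.~(11).

\section{Derivation of Eq. 12 of main text}

Entropy production is the change in Shannon entropy of the microstate plus a term linear in the input distribution. So its average over users exceeds its value for the unbiased user by the drop in mutual information $I(x;w_0)-I(x;w_1)$. This is the drop in entropic variance of~\cite{wolpert}. At zero defect it equals
\[
D(\epsilon)=\big\langle K(x)-K((1-2\epsilon)x)\big\rangle,\qquad K(x)=\int_0^x\artanh y\,dy .
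\]
The same value is approached as the defect vanishes, uniformly in $|W|$. To see this, write $I(x;w_1)=I(v_0;w_1)-I(v_0;w_1\mid x)$. Then use the fact that the conditional entropy of a bit is uniformly continuous in the joint distribution, with a modulus independent of the size of the conditioning variable~\cite{af}.

Since $K$ is even and convex, $D$ is concave and non-decreasing on $[0,1/2]$, with $D(0)=0$. By monotone convergence, $D(\epsilon)/\epsilon\to\chi$ as $\epsilon\to0$. If $\chi=0$ then $D\equiv0$, and $\epsilon=1/(1+A)$ proves Eq.~(12). So let $\chi>0$, and put $\eta_\chi=\sin(2\theta_\chi)/2\theta_\chi$.

If $\theta_\chi=\pi/2$, choose $\epsilon=0$. By Eq.~(5), $A$ times the cost tends to $2$. If $\theta_\chi<\pi/2$, choose $\epsilon=\eta_\chi/A$. Then $\theta_\chi$ is the maximizer in $\Phi(\eta_\chi)$. By Eq.~(11), $A$ times the cost tends to $2\Phi(\eta_\chi)+\chi\eta_\chi=2\sin^2\theta_\chi$.

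Conversely, concavity gives $D(\epsilon)\ge2\epsilon D(1/2)$, and $D(1/2)>0$. So any choice of $\epsilon$ with cost $O(1/A)$ has $A\epsilon$ bounded. Pass to a subsequence on which $A\epsilon\to\eta$. By Eqs.~(5) and~(11), the lower limit of $A$ times the cost is at least
\[
2\Phi(\eta)+\chi\eta\ \ge\ 2\sin^2\theta_\chi+(\chi-2\theta_\chi^2)\,\eta\ \ge\ 2\sin^2\theta_\chi ,
\]
with the convention $\infty\cdot0=0$. This proves Eq.~(12). Equality requires $\theta_\chi$ to be a maximizer in $\Phi(\eta)$, which forces $\eta=\eta_\chi$, as claimed.

\end{document}
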